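# Variable Importance in Heterogeneous Treatment Effects without an Accurate Conditional Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional permutation measures how much a covariate contributes to the Conditional Average Treatment Effect (CATE). It models the covariate as a function $\nu$ of the others plus an independent innovation. Existing guarantees, including those of PermuCATE and Sobol-CPI, pay at least the squared error $\delta_\nu^2$ made in estimating $\nu$. We introduce DeconCATE, which reduces this cost by deconvolution, and we determine the minimax risk for black-box fits around every innovation density. Suppose the innovation law is known to accuracy $\eta\ge n^{-1/2}$, with $\eta\le\delta_\nu^2$. Then $\delta_\nu^2$ is replaced by $\eta$ for Laplace or gamma innovations, and by $\eta+\delta_\nu\sqrt\eta/\log^{3/2}(e+\delta_\nu^2/\eta)$ for Gaussian ones. Both rates are sharp. A gain is possible exactly when the characteristic function of the innovation vanishes on no interval. In particular, root-$n$ estimation can be possible with an inconsistent sampler. For unknown innovation laws in broad nonparametric classes, the squared error is paid only on the best of several subpopulations.

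## 1 Introduction

Once a treatment effect is found to vary between patients, the next question is which covariates account for the variation. A standard summary is the total Sobol index of the CATE $\tau$,
$$\Psi=\mathbb E\big[\operatorname{Var}(\tau(X)\mid X^{-j})\big].$$
To estimate it, the covariate $X^j$ has to be averaged out given the others. Leave-One-Covariate-Out (LOCO) does so by fitting a reduced model. PermuCATE (Paillard et al., 2025) regresses $X^j$ on $X^{-j}$ and shuffles the residuals.

The main finite-sample result of Paillard et al. is their Proposition 3.4. It bounds the bias of PermuCATE by the squared error of the covariate regression plus a term linear in the CATE error. Efficient estimators make the second term quadratic. They keep the first, or its analogue for the reduced model, and therefore need this auxiliary regression to converge faster than $n^{-1/4}$. That is demanding when covariates are many and strongly dependent, even if the CATE is simple. We ask how much of this cost is necessary.

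**Contributions.**

- We propose DeconCATE and bound its finite-sample error. The linear CATE term becomes second order. The squared sampler error is reduced, and for some innovation laws it disappears (Propositions 3.3 and 3.5).
- We prove matching upper and lower bounds on the minimax risk for every working innovation density (Theorem 3.4). We compute the rate in the main cases and characterize when $\delta_\nu^2$ can be beaten (Theorem 3.6).
- We give a version that learns the innovation law from the residuals, and we derive confidence intervals (Corollaries 3.7 and 3.8).
- We show that earlier methods do not reach these rates. The bias of PermuCATE is in general linear in the sampler error, so the published quadratic bound needs correcting (Proposition 3.2).

Proofs are in the appendix.

## 2 Related Work and Setting

### 2.1 Related Work

We begin with estimators of $\Psi$. Hines et al. (2022) extended LOCO (Williamson et al., 2023) to the CATE. They proved efficiency when the full and reduced models converge at rate $o(n^{-1/4})$. Floodgate (Zhang and Janson, 2020) obtains the reduced model from a known conditional law. Sobol-CPI (Reyero-Lobo et al., 2025) uses the residual sampler and is efficient when the main model and $\hat\nu$ converge at rate $o(n^{-1/4})$. Paillard et al. (2026) argue that such rates often fail in practice.

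Our notion of optimality is the structure-agnostic one of Balakrishnan et al. (2023). The squared and product terms in our lower bound adapt their arguments and those of Jin and Syrgkanis (2024).

The closest ideas concern higher-order orthogonality. Mackey et al. (2018) and Jin et al. (2025) exploit independent noise in the partially linear model. The latter also observe that a known Gaussian variance removes a squared nuisance error there. Bonhomme et al. (2024) obtain orthogonality of any finite order for a known likelihood, and Proposition 3.5(b) is a construction of that type. For a nonlinear CATE, the conditional variance itself depends on $\nu$. A Taylor correction of finite order then requires higher moments of $\hat\nu-\nu$, whereas our two theorems use only its $L^2$ norm.

We borrow several tools. Unbiased estimation of a function of a location parameter is classical (Stefanski, 1989; see Calmon et al., 2025, for Laplace noise). So is the distinction between ordinary smooth and supersmooth noise (Fan, 1991). The duality between estimators and moduli of continuity comes from Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). One step of the lower bound is a convolution version of the contamination argument of Chen et al. (2018).

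### 2.2 Problem setting

We observe $n\ge2$ independent copies of $Z=(X,A,Y)$, with $X\in\mathbb R^d$, $d\ge2$, $A\in\{0,1\}$ and $|Y|\le1$. Fix $j$ and write $U=X^j$, $W=X^{-j}$. Let $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$ and $\pi(x)=\mathbb P(A=1\mid X=x)$. We assume $\pi\in[c_0,1-c_0]$ for some $0<c_0\le1/4$. Under unconfoundedness the CATE is $\tau=\mu_1-\mu_0$.

**Fitted models.** The functions $\hat\tau,\hat\mu_0,\hat\mu_1,\hat\pi,\hat\nu$ come from an independent training set, on which we condition. They satisfy $|\hat\tau|\le2$, $|\hat\mu_a|\le1$ and $\hat\pi\in[c_0,1-c_0]$. As in Paillard et al. (2025), $\hat\tau$ is Lipschitz. We need this only in $u$, and we scale $U$ so that the constant is 1. The pseudo-outcome is
$$\hat\varphi(Z)=\frac{(Y-\hat\mu_A(X))(A-\hat\pi(X))}{\hat\pi(X)(1-\hat\pi(X))}+\hat\mu_1(X)-\hat\mu_0(X).$$

**Sections of the fitted CATE.** Let $\mathcal L$ be the set of 1-Lipschitz functions $f:\mathbb R\to[-2,2]$. Put $r=U-\hat\nu(W)$ and $f_w(x)=\hat\tau(w,\hat\nu(w)+x)$. Then $f_w\in\mathcal L$ and $\hat\tau(X)=f_W(r)$.

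## 3 DeconCATE algorithm

We keep the covariate model of PermuCATE.

**Assumption 3.1.** $U=\nu(W)+\varepsilon$, where $\varepsilon$ is independent of $W$ and has law $F$.

The convention $\mathbb E\varepsilon=0$ is not needed, and imposing it does not change Theorem 3.4. Write $\Delta=\nu-\hat\nu$, so that $r=\Delta(W)+\varepsilon$.

Let $\hat F$ be a working innovation law, with density $p$ and characteristic function $\Phi$. The accuracy of the fits is described by
$$\|\hat\tau-\tau\|_2\le\delta_\tau,\quad\|\hat\mu_a-\mu_a\|_2\le\delta_\mu,\quad\|\hat\pi-\pi\|_2\le\delta_\pi,\quad\|\Delta\|_2\le\delta_\nu,\quad\|F-\hat F\|_{\rm TV}\le\eta.\tag{1}$$
Here $\|\cdot\|_q$ is the $L^q$ norm under the data distribution, and $\|m\|_{\rm TV}$ is the total mass of $|m|$. Taking $\eta=2$ means that nothing is known about $F$.

Define
$$Sh(t)=\int h(t+x)\,p(x)\,dx,\qquad v_f=S(f^2)-(Sf)^2 .$$
If $F=\hat F$, then $\operatorname{Var}(\hat\tau(X)\mid W=w)=v_{f_w}(\Delta(w))$. The shift $\Delta(w)$ is unknown, but the residual $r$ is a noisy observation of it. We therefore look for a function of $r$ whose mean is close to $v_f(t)$ at every shift $t$.

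A **corrector** of order $q$ with constants $(a,b,M)$ is a measurable map $(f,x)\mapsto H_f(x)$ such that
$$\|H_f\|_\infty\le M,\qquad|SH_f(t)-v_f(t)|\le a+b|t|^q\qquad\text{for all }f\in\mathcal L,\ t\in\mathbb R.\tag{2}$$
It is *Lipschitz* if every $H_f$ is also $M$-Lipschitz.

> **Algorithm 1: DeconCATE**
>
> **Input:** test sample, fitted models, corrector $H$.
>
> 1. Compute $r_i=U_i-\hat\nu(W_i)$.
> 2. Compute $\hat g_i=\frac1{n-1}\sum_{l\ne i}f_{W_i}(r_l)$.
> 3. Set $V_i=H_{f_{W_i}}(r_i)$.
> 4. Set $T_i=V_i+2(\hat\tau(X_i)-\hat g_i)(\hat\varphi(Z_i)-\hat\tau(X_i))$.
> 5. Return $\hat\Psi=\frac1n\sum_iT_i$.

The *plain* version uses $V_i=(\hat\tau(X_i)-\hat g_i)^2$ in step 3. It is Sobol-CPI applied to pseudo-outcomes.

**Properties.** We first record the limits of existing methods.

**Proposition 3.2.** Suppose that $\hat\tau$, $\hat\mu_a$ and $\hat\pi$ are exact, and let $0<h\le1$.

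(a) There is an example with Gaussian innovation and $\|\Delta\|_2=h$ in which PermuCATE has bias $-\frac14(e^{-1}-e^{-2})h+O(h^2+1/n)$.

(b) Let $F=\hat F$. For every method of fitting the reduced model on a finite training sample, there is an example with $\|\Delta\|_2=h$ in which LOCO has bias at least $c(\hat F)h^2$, where $c(\hat F)>0$.

The linear term in (a) is a cross term that is dropped in the proof of Proposition 3.4 of Paillard et al. (2025). Part (b) includes reduced models built from a fitted sampler. The proof is in A.2.

Let $B_n=n^{-1/2}+\delta_\tau^2+\delta_\tau\delta_\nu+\delta_\pi\delta_\mu$.

**Proposition 3.3.** Under Assumption 3.1, (1) and (2),
$$\mathbb E|\hat\Psi-\Psi|\le CB_n+a+b\|\Delta\|_q^q+(M+12)(\eta+n^{-1/2}),$$
where $C$ depends only on $c_0$. For a Lipschitz corrector, $\eta$ may be replaced by
$$d_{\rm BL}(F,\hat F)=\sup\Big\{\textstyle\int h\,d(F-\hat F):\|h\|_\infty\le1,\ \operatorname{Lip}(h)\le1\Big\}.$$
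The plain version has error at most $CB_n+4\delta_\nu^2$. The proof is in A.3.

The best corrector is governed by a one-dimensional modulus. Let $\mathcal G_\delta$ be the set of probability laws on $\mathbb R$ with second moment at most $\delta^2$, and put
$$\omega(\delta,\eta)=\sup\Big\{\textstyle\int v_f\,d(G-G'):\ f\in\mathcal L,\ \ G,G'\in\mathcal G_\delta,\ \ \|(G-G')*\hat F\|_{\rm TV}\le\eta\Big\},\qquad\Omega=\eta+\omega .$$
For fixed $\hat F$, the minimax risk is
$$\mathcal R_n=\sup_{\hat\tau,\hat\mu_a,\hat\pi,\hat\nu}\ \inf_{\tilde\Psi}\ \sup_P\ \mathbb E_P|\tilde\Psi-\Psi(P)|.$$
The estimator $\tilde\Psi$ may use the sample and the fits in any way. The law $P$ ranges over those of Section 2.2 that satisfy Assumption 3.1 and (1).

**Theorem 3.4 (Minimax risk).** Let $\hat F$ have any density. Let $0\le\delta_\tau\le\delta_\mu\le1$, $0\le\delta_\pi\le1$, $0<\delta_\nu\le1$ and $n^{-1/2}\le\eta\le2$. Then
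$$\mathcal R_n\ \asymp\ n^{-1/2}+\delta_\tau^2+\delta_\tau\delta_\nu+\min\{\delta_\tau,\delta_\pi\delta_\mu\}+\min\{\delta_\nu^2,\ \Omega(\delta_\nu,\eta)\}.$$
The upper constant depends only on $c_0$, and the lower constant only on $\hat F$.

The rate is attained by Algorithm 1, in its plain version when $\delta_\nu^2\le\Omega$. When $\delta_\tau<\delta_\pi\delta_\mu$, the second term in step 4 is omitted. The proof is in A.4.

We next construct correctors explicitly for two classes of densities. Write $\langle\xi\rangle=1+|\xi|$.

- $\mathcal O(\beta,K)$, for $\beta>0$. After some translation, $\Phi$ is $C^2$, $|\Phi(\xi)|\ge K^{-1}\langle\xi\rangle^{-\beta}$, and $|\Phi^{(l)}(\xi)|\le K\langle\xi\rangle^{-\beta-l}$ for $l=0,1,2$. Examples are the Laplace and gamma laws and their convolutions.
- $\mathcal C(q,K)$, for an integer $q\ge2$. The variance is at most $K$, and the weak derivatives satisfy $\int|p^{(l)}|\le K$ for $l\le q-1$. Examples are the Gaussian and logistic laws and finite Gaussian mixtures.

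**Proposition 3.5.**

(a) If $\hat F\in\mathcal O(\beta,K)$, there is a Lipschitz corrector with $a=b=0$ and $M\le C(\beta,K)$.

(b) If $\hat F\in\mathcal C(q,K)$, there is a Lipschitz corrector of order $q$ with $a=0$ and $b,M\le C(q,K)$.

Neither construction uses the error levels in (1). The proof is in A.5.

**Theorem 3.6 (Cost of the sampler).** Let $0<\delta\le1$ and $0<\eta\le2$. The following hold with constants that depend on $\hat F$.

1. If $\hat F\in\mathcal O(\beta,K)$, then $\Omega(\delta,\eta)\asymp\eta$.
2. If $\hat F=\mathcal N(0,\sigma^2)$, then $\displaystyle\Omega(\delta,\eta)\asymp\eta+\frac{\delta\sqrt\eta}{\log^{3/2}(e+\delta^2/\eta)}$.
3. If $\Phi$ vanishes on no interval, then for every $\epsilon>0$ there is $C_\epsilon$ such that $\Omega(\delta,\eta)\le\epsilon\delta^2+C_\epsilon\eta$.
4. If $\Phi$ vanishes on an interval, then $\Omega(\delta,\eta)\asymp\eta+\delta^2$.

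Thus $\Omega=o(\delta^2)$ as $\eta/\delta^2\to0$ if and only if $\Phi$ vanishes on no interval. This holds for every density with an exponential moment, since $\Phi$ is then analytic. The proof is in A.6.

With no information at all on $F$, Theorem 3.4 shows that $\delta_\nu^2$ cannot be avoided in the worst case. However, $F$ is the same for all values of $W$, so it can be learned wherever $\hat\nu$ happens to be accurate.

**Corollary 3.7 (Unknown innovation law).** Suppose $F$ is unknown but lies in a given class $\mathcal O(\beta,K)$ with $\beta>1$, and $\mathbb Er^4\le K$. Fix sets $E_1,\dots,E_J$ with $\mathbb P(W\in E_k)\ge1/K$. From $n$ further unlabelled observations one can construct $\hat F$ such that
$$\mathbb E|\hat\Psi-\Psi|\le C\Big\{B_n+\min_{k\le J}\operatorname{Var}(\Delta(W)\mid W\in E_k)\Big\}.$$
For the class $\mathcal C(q,K)$, the same holds with the additional term $C\|\Delta\|_q^q$. The constant depends only on $c_0$, $J$ and the class.

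If one of the sets is the whole space, the minimum is at most $\delta_\nu^2$. The best set need not be known. The extra observations can be obtained by splitting the test set.

**Corollary 3.8 (Confidence intervals).** Use a corrector from Proposition 3.5, with a fixed class. Suppose that
$$\delta_\tau^2+\delta_\tau\delta_\nu+\delta_\pi\delta_\mu+b\|\Delta\|_q^q+d_{\rm BL}(F,\hat F)=o(n^{-1/2})$$
and $\liminf\operatorname{Var}(T_1)>0$. Let $\hat s^2$ be the sample variance of the $T_i$. Then $\sqrt n(\hat\Psi-\Psi)/\hat s\Rightarrow\mathcal N(0,1)$.

Both corollaries are proved in A.7.

## 4 Examples

**Laplace innovations.** For $p(x)=e^{-|x|/\lambda}/(2\lambda)$, the inverse of $S$ is $1-\lambda^2\partial^2$. With $g=Sf$ we have $\lambda^2g''=g-f$. Applying the inverse to $v_f$ gives the exact corrector
$$H_f=(f-g)^2+2\lambda^2(g')^2 .$$
In a randomized trial with $\delta_\tau,\eta=O(n^{-1/2})$, the error is $O(n^{-1/2})$ even if $\delta_\nu=1$.

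**A slowly converging sampler.** Take $\delta_\pi=0$, $\delta_\tau=n^{-2/5}$, $\delta_\nu=n^{-1/10}$ and $\eta=n^{-1/2}$.

| Method | Worst-case error |
|---|---|
| PermuCATE, Gaussian law | $\gtrsim n^{-1/10}$ |
| LOCO with any reduced model, any law | $\gtrsim n^{-1/5}$ |
| DeconCATE, Gaussian law (minimax) | $\asymp n^{-7/20}(\log n)^{-3/2}$ |
| DeconCATE, Laplace or gamma law (minimax) | $\asymp n^{-1/2}$ |

**High-dimensional Gaussian covariates.** Let $X$ be centred Gaussian, with $\operatorname{Var}(U\mid W)$ unknown and bounded away from zero and infinity. Let $d\le n^\alpha$ with $\alpha<1$, and fit $\hat\nu$ by least squares on $n$ training points. Then $\Delta(W)$ is Gaussian, so $\|\Delta\|_q=O_P(\sqrt{d/n})$ for each $q$. The usual unbiased variance estimate gives $\eta=O_P(n^{-1/2})$.

Apply Proposition 3.5(b) with $q\ge1/(1-\alpha)$. The error is
$$O_P\big(n^{-1/2}+\delta_\tau^2+\delta_\tau\sqrt{d/n}+\delta_\pi\delta_\mu\big).$$
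The term $d/n$ of the earlier bounds is gone. This uses no side information and does not require a linear CATE.

## 5 Discussion

The additive covariate model was introduced to justify shuffling residuals. It also implies that each residual carries information about the error of the sampler at its own value of $W$. DeconCATE uses this information, and Theorem 3.4 shows that no estimator can do better in the worst case by more than a constant factor.

**Limitations and future work.** The gain over Sobol-CPI occurs when $\delta_\nu^2$ dominates the other terms, which requires the CATE to be learned more accurately than $\nu$. Otherwise our lower bound shows that the sampler is not the bottleneck. The corrector for a general density comes from a duality argument; those for $\mathcal O$, $\mathcal C$ and the Gaussian law are explicit. For $\eta<n^{-1/2}$ the upper bounds hold with $n^{-1/2}$ in place of $\eta$, but we do not claim that they are sharp. Corollary 3.8 excludes degenerate variance, which typically arises at $\Psi=0$. We report no numerical experiments.

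## References

- Balakrishnan, Kennedy, Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bonhomme, Jochmans, Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
- Calmon et al. (2025). Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.
- Chen, Gao, Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*
- Hines, Diaz-Ordaz, Vansteelandt (2022). Variable importance measures for heterogeneous causal effects. arXiv:2204.06030.
- Jin, Mackey, Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
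- Jin, Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Juditsky, Nemirovski (2009). Nonparametric estimation by convex programming. *Ann. Statist.*
- Mackey, Syrgkanis, Zadik (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Paillard, Reyero Lobo, Kolodyazhniy, Thirion, Engemann (2025). Measuring variable importance in heterogeneous treatment effects with confidence. *ICML*; arXiv:2408.13002.
- Paillard, Reyero Lobo, Engemann, Thirion (2026). Aggregate models, not explanations. arXiv:2602.11760.
- Polyanskiy, Wu (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Reyero-Lobo, Neuvial, Thirion (2025). Conditional feature importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.
- Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
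- Williamson, Gilbert, Simon, Carone (2023). A general framework for inference on algorithm-agnostic variable importance. *JASA*.
- Zhang, Janson (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.

## A Supplementary Materials

### A.1 Notations

The point mass at $t$ is $[t]$. The Fourier multiplier $m(D)$ maps $e^{i\xi x}$ to $m(\xi)e^{i\xi x}$, so that $S=\Phi(D)$. We give $\mathcal L$ the topology of locally uniform convergence, in which it is compact.

We put $s=\tanh$. The function $(Ss)'$ is continuous and positive, hence bounded below on $[-1,1]$.

We fix an even Schwartz probability density $\kappa$ whose Fourier transform is supported in $[-1,1]$, and write $\kappa_R(t)=\kappa(t/R)/R$.

We use two classical results.

- *Carlson–Beurling inequality.* If $m,m'\in L^2(\mathbb R)$, the convolution kernel of $m(D)$ has $L^1$ norm at most $C(\|m\|_{L^2}\|m'\|_{L^2})^{1/2}$.
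- *Sion's minimax theorem.* If a function on a product of two convex sets is affine and continuous in each argument, and one of the sets is compact, then infimum and supremum can be exchanged.

### A.2 Proof of Proposition 3.2

In both parts take $\pi=1/2$, $\mu_1=\tau$ and $\mu_0=0$.

(a) Let $W$ be a uniform sign, $\varepsilon\sim\mathcal N(0,1)$, $\nu=0$ and $\hat\nu(w)=hw$. Let $\tau(w,u)=\mathbf 1\{w=1\}f(u)$ with $f(u)=\sin(u+\pi/4)$. For an independent copy $\varepsilon'$, put $J(t)=\frac12\mathbb E(f(\varepsilon)-f(t+\varepsilon'))^2$. Then $\Psi=J(0)/2$.

Except with probability $1/n$, an observation receives the residual of another one, and its perturbed covariate is $h(W-W')+\varepsilon'$. The pseudo-outcome has mean $\tau(X)$ given all covariates. Hence PermuCATE has expectation $\frac14(J(0)+J(2h))+O(1/n)$. The claim follows because $J''$ is bounded and
$$J'(0)=\operatorname{Cov}(f(\varepsilon),f'(\varepsilon))=\tfrac12(e^{-2}-e^{-1}).$$

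(b) Let $\tau=s(u)$ and $\hat\nu=0$. Let $W$ be uniform on a cube, cut into equal cells that are at least twice as many as the training points. Put $\nu=\pm h$ on the cells, with independent uniform signs. On each cell, $\tau_{-j}=\mathbb E[\tau\mid W]$ equals $Ss(h)$ or $Ss(-h)$, and these values differ by at least $ch$. The signs of the unvisited cells are independent of the training data. So $\mathbb E\|\hat\tau_{-j}-\tau_{-j}\|_2^2\ge c^2h^2/8$ for some choice of signs. Since $\hat\tau=\tau$, this quantity is the bias of LOCO. ∎

### A.3 Proof of Proposition 3.3

Let $g(w)=\mathbb E[\hat\tau(X)\mid W=w]$ and $\bar g(w)=\mathbb Ef_w(r')$, where $r'$ is an independent residual. Since $f_w$ is 1-Lipschitz, $|g(w)-\bar g(w)|\le|\Delta(w)|+\mathbb E|\Delta|$. Therefore
$$\|g-\bar g\|_2\le2\delta_\nu,\qquad\mathbb E[\hat g_i\mid Z_i]=\bar g(W_i),\qquad\operatorname{Var}(\hat g_i\mid Z_i)\le\frac4{n-1}.\tag{3}$$

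Put $e=\tau-\hat\tau$. Direct calculation gives $\mathbb E[\hat\varphi\mid X]=\tau+\rho$, with
$$\rho=(\pi-\hat\pi)\Big(\frac{\mu_1-\hat\mu_1}{\hat\pi}+\frac{\mu_0-\hat\mu_0}{1-\hat\pi}\Big),\qquad\|\rho\|_1\le\frac{2\delta_\pi\delta_\mu}{c_0}.$$
Moreover,
$$\Psi=\mathbb E\operatorname{Var}(\hat\tau\mid W)+2\mathbb E[(\hat\tau-g)e]+\mathbb E\operatorname{Var}(e\mid W).\tag{4}$$
For both versions of the algorithm we obtain the exact bias
$$\mathbb E\hat\Psi-\Psi=\{\mathbb EV_1-\mathbb E\operatorname{Var}(\hat\tau\mid W)\}-\mathbb E\operatorname{Var}(e\mid W)+2\mathbb E[(g-\bar g)e]+2\mathbb E[(\hat\tau-\bar g)\rho].\tag{5}$$
In absolute value, the last three terms are at most $\delta_\tau^2$, $4\delta_\tau\delta_\nu$ and $16\delta_\pi\delta_\mu/c_0$.

For the plain version, (3) shows that the braces lie between $0$ and $4\delta_\nu^2+4/(n-1)$.

With a corrector, condition on $W=w$ and replace $F$ by $\hat F$. The mean of $V_1$ changes by at most $M\eta$. The second moment of $f_w(r)$ changes by at most $4\eta$, and its squared mean by at most $8\eta$. By (2), the braces are at most $a+b\|\Delta\|_q^q+(M+12)\eta$ in absolute value. For a Lipschitz corrector the same three bounds hold with $d_{\rm BL}$, because $f_w^2$ is 4-Lipschitz.

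Finally, let $\tilde T_i$ be $T_i$ with $\hat g_i$ replaced by $\bar g(W_i)$. By (3), $\mathbb E(T_i-\tilde T_i)^2\le C/n$. The $\tilde T_i$ are i.i.d. and bounded by $M+C$, or by $C$ in the plain version. Hence $\mathbb E|\hat\Psi-\mathbb E\hat\Psi|\le(M+C)n^{-1/2}$, with $M$ absent in the plain version. ∎

### A.4 Proof of Theorem 3.4

Write $\delta=\delta_\nu$.

**Lemma A.1 (Duality).** There is a corrector of order 2 with constants $(\Omega,\Omega/\delta^2,4\Omega/\eta)$. Conversely, every corrector of order 2 satisfies
$$\omega\le2a+2b\delta^2+M\eta.\tag{6}$$

*Proof.* Inequality (6) follows from $\int SH\,dm=\int H\,d(m*\hat F)$ with $m=G-G'$.

For existence, fix $f$. The set $\mathcal D=\mathcal G_\delta-\mathcal G_\delta$ is convex and symmetric. Scaling $m\in\mathcal D$ towards zero shows that $\int v_f\,dm\le\omega\max\{1,\|m*\hat F\|_{\rm TV}/\eta\}$. Thus
$$\sup_{m\in\mathcal D}\ \min_{\|H\|_\infty\le\omega/\eta}\int(v_f-SH)\,dm\le\omega .$$
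The ball of $L^\infty$ is weak-$*$ compact. The objective is weak-$*$ continuous in $H$, because $m*\hat F$ has a density, and it is continuous in $m$ for total variation. Sion's theorem gives one $H$ in the ball such that $B=v_f-SH$ satisfies $|\int B\,dm|\le\omega$ for all $m\in\mathcal D$.

Take $m=\min(1,\delta^2/t^2)([t]-[0])$. This gives $|B(t)-B(0)|\le\omega(1+t^2/\delta^2)$. So the function $H+B(0)$ has error at most $\omega(1+t^2/\delta^2)$ in (2), and it is bounded by $2\omega/\eta+4\le4\Omega/\eta$.

It remains to choose $H$ measurably in $f$. The map $f\mapsto v_f$ is continuous for locally uniform convergence, and $0\le v_f\le4$. By compactness there are $f_1,\dots,f_N$ such that each $f\in\mathcal L$ satisfies $|v_f-v_{f_l}|\le\eta(1+t^2/\delta^2)$ on $\mathbb R$ for some $l$. Assign to $f$ the function constructed for the first such $f_l$. ∎

**Upper bound.** Since $n^{-1/2}\le\eta\le\Omega$, Lemma A.1 and Proposition 3.3 give error $C(B_n+\Omega)$. The plain version gives $C(B_n+\delta^2)$. If $\delta_\tau<\delta_\pi\delta_\mu$, return the mean of the $V_i$. By (4), its bias differs from the braces in (5) by at most $4\delta_\tau+\delta_\tau^2$. This proves the upper bound.

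**Lower bound.** For $f\in\mathcal L$, consider the fits
$$\hat\nu=0,\qquad\hat\pi=\tfrac12,\qquad\hat\tau=f(u),\qquad\hat\mu_1=-\hat\mu_0=f(u)/2 .$$
A *scenario* consists of a law $F$, a random label $\theta$, a shift $t_\theta$, and functions $\pi_\theta,\mu_{0,\theta},\mu_{1,\theta}$ of $u$ with values in the allowed ranges. Given $\theta$, draw $U=t_\theta+\varepsilon$ with $\varepsilon\sim F$. Then draw $A$ with mean $\pi_\theta(U)$, and $Y\in\{\pm1\}$ with mean $\mu_{A,\theta}(U)$.

With $\tau_\theta=\mu_{1,\theta}-\mu_{0,\theta}$, the *value* of the scenario is $\psi=\mathbb E\operatorname{Var}(\tau_\theta(U)\mid\theta)$. The scenario is *admissible* if $\|F-\hat F\|_{\rm TV}\le\eta/2$, $\mathbb Et_\theta^2<\delta^2$, and the first three bounds in (1) hold in supremum norm for every $\theta$.

**Lemma A.2.** If two admissible scenarios with the same $f$ give the same law of $(U,A,Y)$, then $\mathcal R_n\ge|\psi_0-\psi_1|/2$.

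*Proof.* Let $W$ be uniform on a cube cut into $N$ equal cells. Under either scenario, give the cells independent labels, and generate $(U,A,Y)$ from the label of the cell containing $W$. This defines a prior on distributions satisfying Assumption 3.1. As $N\to\infty$, the law of large numbers shows that (1) holds with probability tending to one, and that $\Psi\to\psi$ in probability.

With probability at least $1-n^2/N$, the observations fall in distinct cells. On that event the sample has the same law under both priors. We may restrict to estimators with values in $[0,4]$. By the triangle inequality, the two Bayes risks then sum to at least $|\psi_0-\psi_1|-o(1)$. ∎

Each $F$ can be centred by moving an arbitrarily small mass, which changes values and risks arbitrarily little. So the lemma also holds if $\mathbb E\varepsilon=0$ is imposed.

We now bound $\mathcal R_n$ below by each term. Unless stated otherwise, $f=s$, $F=\hat F$, $\theta$ is a uniform sign, $t_\theta=0$, $\pi_\theta=1/2$, $\tau_\theta=f$ and $\mu_{1,\theta}=-\mu_{0,\theta}=\tau_\theta/2$. Let $\sigma_s^2=v_s(0)>0$.

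*The term $\delta_\tau^2$.* With $f=0$, compare $\tau_\theta=\theta\delta_\tau s$ and $\tau_\theta=0$. The observed laws agree, and the values differ by $\delta_\tau^2\sigma_s^2$.

*The term $\delta_\tau\delta_\nu$.* In both scenarios let $t_\theta=\theta h$, where $h=c\delta$ and $c<1$. Put $m(u)=\mathbb E[\theta\mid U=u]$. Compare $\tau_\theta=s+\delta_\tau\theta$ (scenario 0) and $\tau_\theta=s+\delta_\tau m$ (scenario 1). The observed laws agree. Since $\mathbb E[m(U)\mid\theta]=\theta\,\mathbb Em^2$,
$$\psi_1-\psi_0\ge2\delta_\tau\,\mathbb E\operatorname{Cov}(s(U),m(U)\mid\theta)=2\delta_\tau\,\mathbb E[\theta s(U)]\,(1-\mathbb Em^2).$$
For $c$ small, $\mathbb Em^2\le\mathbb E|m|=\frac12\int|p(u-h)-p(u+h)|\,du\le\frac12$. Also $\mathbb E[\theta s(U)]=\frac12(Ss(h)-Ss(-h))\gtrsim h$. The gap is therefore $\gtrsim\delta_\tau\delta$.

*The term $\min\{\delta_\tau,\delta_\pi\delta_\mu\}$.* We may assume $\delta_\mu>0$. Let $\gamma=\delta_\mu/2$ and $\alpha=\frac14\min\{\delta_\pi,\delta_\tau/\delta_\mu\}$. In scenario 0, take $\pi_\theta=\frac12+\theta\alpha$ and $\mu_{a,\theta}=\hat\mu_a+\theta\gamma s$, so that $\tau_\theta=s$. Then $\mathbb E[\theta\mid U,A]=2\alpha(2A-1)$. The same observed law arises from $\pi_\theta=\frac12$ and $\tau_\theta=(1+4\alpha\gamma)s$. Both scenarios are admissible, and the gap is at least $8\alpha\gamma\sigma_s^2=\sigma_s^2\min\{\delta_\tau,\delta_\pi\delta_\mu\}$.

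*The term $\min\{\delta^2,\eta\}$.* Let $\rho=\frac14\min\{\delta^2,\eta\}$ and $G=(1-\rho)[0]+\rho[1]$. Compare $t_\theta\sim G$, $F=\hat F$ with $t_\theta=0$, $F=G*\hat F$. By the law of total variance, the gap is $\rho(1-\rho)(Ss(1)-Ss(0))^2\gtrsim\rho$.

*The term $\min\{\delta^2,\Omega\}$.* If $\omega\le192\eta$, the previous bound suffices. Otherwise choose feasible $f,G,G'$ with $\int v_f\,d(G-G')\ge\omega/2$, and put
$$G_0=\tfrac78[0]+\tfrac18G,\qquad G_1=\tfrac78[0]+\tfrac18G'.$$
Since $\|G_i-[0]\|_{\rm TV}\le1/4$, the Neumann series gives a convolution inverse $G_i^{-1}$ of norm at most $4/3$. The signed measure
$$\Lambda=(G_0-G_1)*\hat F*G_0^{-1}*G_1^{-1}$$
has total mass zero and norm at most $\eta/4$. Its positive and negative parts $\Lambda_\pm$ therefore have a common mass $\alpha\le\eta/8$. Define the probability laws
$$F_0=\frac{\hat F+G_1*\Lambda_-}{1+\alpha},\qquad F_1=\frac{\hat F+G_0*\Lambda_+}{1+\alpha}.$$
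They satisfy $\|F_i-\hat F\|_{\rm TV}\le\eta/4$ and
$$(1+\alpha)(G_0*F_0-G_1*F_1)=(G_0-G_1)*\hat F-G_0*G_1*\Lambda=0 .$$
So the two scenarios $t_\theta\sim G_i$, $F=F_i$ are admissible and have the same observed law. As in A.3, $|\psi_i-\int v_f\,dG_i|\le12\cdot\eta/4$. The gap is at least $\omega/16-6\eta\ge\omega/32\gtrsim\Omega$.

*The term $n^{-1/2}$.* Let all fits be exact, with $\nu=0$, $W\in\{w_0,w_1\}$ and $\tau=\mathbf 1\{w=w_1\}s(u)$. Compare $\mathbb P(W=w_1)=\frac12+\frac1{4\sqrt n}$ and $\mathbb P(W=w_1)=\frac12$. The Kullback–Leibler divergence between the samples is at most $1/4$, and the targets differ by $\sigma_s^2/(4\sqrt n)$. Le Cam's two-point bound applies.

The maximum of these finitely many terms is comparable to their sum. ∎

### A.5 Proof of Proposition 3.5

Fix $f\in\mathcal L$ and put $g=Sf$. In both parts the formulas are explicit, hence measurable in $f$.

**(a)** Translating $\hat F$ translates $SH$ and $v_f$ by the same amount. So we may assume that $\Phi$ itself satisfies the bounds. We use a Littlewood–Paley commutator argument.

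Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For bounded $h$, put $h_{\le k}=\chi(2^{-k}D)h$ if $k\ge0$ and $h_{\le k}=0$ if $k<0$. Let $h_k=h_{\le k}-h_{\le k-1}$. On bounded functions with compact spectrum, define $Q=(1/\Phi)(D)$, which inverts $S$.

We have $|(1/\Phi)^{(l)}|\le C\langle\xi\rangle^{\beta-l}$ for $l\le2$. The Carlson–Beurling inequality on dyadic pieces gives three facts.

1. $\|Sh_k\|_\infty\le C2^{-k\beta}\|h_k\|_\infty$.
2. If $h$ has spectrum in $|\xi|\le2^{l+5}$, then $\|Qh\|_\infty\le C2^{l\beta}\|h\|_\infty$.
3. On functions with spectrum in $2^{k-2}\le|\xi|\le2^{k+2}$, $Q$ is convolution with a kernel $a_k$ satisfying $\int|y\,a_k(y)|\,dy\le C2^{k(\beta-1)}$.

Since $\|f_l\|_\infty\le C2^{-l}$, fact 1 gives $\|g_l\|_\infty\le C2^{-l(1+\beta)}$. Every $g_{\le l}$ is $C$-Lipschitz. For bounded $h$, define
$$\mathcal Th=gh+\sum_{k\ge0}\big\{Q(g_{\le k-4}\,Sh_k)-g_{\le k-4}\,h_k\big\}+\sum_{k\ge0}\sum_{l\ge k-3}\big\{Q(g_l\,Sh_k)-g_l\,h_k\big\}.$$
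In the first sum, the terms with $k<4$ vanish. For $k\ge4$, fact 3 applies, and the $k$th term equals
$$\int a_k(y)\{g_{\le k-4}(x-y)-g_{\le k-4}(x)\}\,Sh_k(x-y)\,dy .$$
It is therefore bounded by $C2^{-k}\|h\|_\infty$. In the second sum, fact 2 bounds each term by $C2^{-l}\|h\|_\infty$, and each $l\ge0$ occurs $l+4$ times. So both series converge uniformly, and $\|\mathcal Th\|_\infty\le C\|h\|_\infty$.

Truncate both sums at $k\le N$ and apply $S$. The result is $S(gh)+g\,Sh_{\le N}-S(gh_{\le N})$. Now $h_{\le N}\to h$ boundedly and almost everywhere, and $\hat F$ has a density. Hence
$$S\mathcal Th=g\,Sh.$$
In particular, $H_f=f^2-\mathcal Tf$ is bounded and $SH_f=v_f$.

To see that $H_f$ is Lipschitz, note that $(g^2)'=2g\,Sf'=2S\mathcal Tf'$. So for each $y$, the operator $S$ annihilates the bounded continuous function
$$x\mapsto\mathcal Tf(x+y)-\mathcal Tf(x)-2\int_0^y(\mathcal Tf')(x+z)\,dz.$$
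But $S$ is injective on $L^\infty$, since $Sh=0$ implies $h_k=QSh_k=0$ for all $k$. The displayed function is thus zero, and $\operatorname{Lip}(\mathcal Tf)\le2\|\mathcal Tf'\|_\infty\le C$.

**(b)** For $l\le q-1$ we have $g^{(l+1)}(t)=(-1)^l\int f'(t+x)p^{(l)}(x)\,dx$. So $g^2$ and its derivatives up to order $q$ are bounded by $C(q,K)$.

Let $\xi_l=l/(q\sqrt K)$ for $0\le l<q$. The variance bound gives $|\Phi(\xi_l)|\ge1-K\xi_l^2/2\ge1/2$. Solve the Vandermonde system
$$\sum_{l<q}c_l(i\xi_l)^k=(g^2)^{(k)}(0),\qquad0\le k<q.$$
Its solution is bounded by $C(q,K)$. Put
$$H_f(x)=f(x)^2-\operatorname{Re}\sum_{l<q}\frac{c_l\,e^{i\xi_lx}}{\Phi(\xi_l)} .$$
This function is bounded and Lipschitz. Taylor's theorem gives $|SH_f(t)-v_f(t)|\le C|t|^q$. ∎

### A.6 Proof of Theorem 3.6

The corrector $H_f=(f-Sf(0))^2$ satisfies
$$SH_f(t)-v_f(t)=(Sf(t)-Sf(0))^2\le t^2 .\tag{7}$$
By (6), $\omega\le2\delta^2+16\eta$ for every $\hat F$.

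**Part 1** follows from Proposition 3.5(a) and (6).

**Part 2.** Rescaling $u$ changes $\mathcal L$ and $\delta$ by constant factors. We may therefore take $\sigma=1$, with $\delta$ in a bounded range. If $\delta^2/\eta\le4e^2$, both sides of the claim are of order $\eta$. Otherwise define $T\ge2$ by
$$T^2e^{T^2/2}=\delta^2/\eta .$$
Then $T^2\asymp\log(e+\delta^2/\eta)$, and it suffices to show $\omega\asymp\delta\sqrt\eta\,T^{-3}$.

By the Carlson–Beurling inequality, the kernel of $m(D)$ has $L^1$ norm at most $CL$ whenever
$$|m(\xi)|+|m'(\xi)|/T\le L\exp\big(-T\,\big||\xi|-T\big|/8\big).\tag{8}$$

*Upper bound.* Let $N\sim\mathcal N(0,\frac12)$, with density $\gamma$, and let $k(y)=\mathbb Ef(y+N)f(y-N)$. The half-sum and half-difference of two independent standard Gaussians are independent copies of $N$. Hence $(Sf(t))^2=\mathbb Ek(t+N)$. Also
$$k'(y)=2\int f'(z)f(2y-z)\gamma(z-y)\,dz$$
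is $C$-Lipschitz. So $\tilde k=k-k''$ is bounded by $C$, and $(Sf)^2$ is obtained from $\tilde k$ by the multiplier $e^{-\xi^2/4}/(1+\xi^2)$.

Fix a smooth $\zeta$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Let $\zeta_T(\xi)=\zeta(T(|\xi|-T))$ and
$$m_0(\xi)=\frac{e^{\xi^2/4}\zeta_T(\xi)}{1+\xi^2},\qquad m_1(\xi)=\mathbf 1\{\xi>0\}\frac{e^{-\xi^2/4}(1-\zeta_T(\xi))}{1+\xi^2}.$$
Use $|\xi^2-T^2|\ge T\big||\xi|-T\big|$ and $(1+T^2)/(1+\xi^2)\le2+2(|\xi|-T)^2$. They show that $m_0$ satisfies (8) with $L=CT^{-2}e^{T^2/4}$. Likewise, for $l=0,1,2$, the function $(\xi-T)^lm_1$ satisfies (8) with $L=CT^{-2-l}e^{-T^2/4}$.

Put $h_0=m_0(D)\tilde k$ and $B(t)=e^{-iTt}\,m_1(D)\tilde k(t)$. Then
$$(Sf)^2-Sh_0=2\operatorname{Re}[e^{iTt}B],\qquad\|h_0\|_\infty\le CT^{-2}e^{T^2/4},\qquad\|B^{(l)}\|_\infty\le CT^{-2-l}e^{-T^2/4}.$$
Let $z_1=iTB'(0)$ and $z_0=B(0)-z_1$. Both are bounded by $CT^{-2}e^{-T^2/4}$. The function $z_0+z_1e^{-it/T}$ matches $B$ to first order at zero, so it differs from $B$ by at most $CT^{-4}e^{-T^2/4}t^2$. With $\xi_l=T-l/T$, set
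$$h_1(x)=2\operatorname{Re}\sum_{l=0}^1z_l\,e^{\xi_l^2/2}e^{i\xi_lx},\qquad H_f=f^2-h_0-h_1 .$$
Since $Sh_1=2\operatorname{Re}[e^{iTt}(z_0+z_1e^{-it/T})]$, this is a corrector of order 2 with
$$a=0,\qquad b\le CT^{-4}e^{-T^2/4},\qquad M\le CT^{-2}e^{T^2/4}.$$
Now $e^{T^2/4}=\delta/(T\sqrt\eta)$, so (6) gives $\omega\le C\delta\sqrt\eta\,T^{-3}$.

*Lower bound.* Let $\rho=c\delta^2/T^2$ and
$$G_\pm=(1-\rho)[0]+\rho\,\kappa_T(t)(1\pm\cos Tt)\,dt .$$
The spectrum of $\kappa_T$ lies in $[-1/T,1/T]$, so $\kappa_T$ integrates both $\cos Tt$ and $\cos2Tt$ to zero. For small $c$, the $G_\pm$ are thus probability laws in $\mathcal G_\delta$.

The Fourier transform of $(G_+-G_-)*\hat F$ is supported within $1/T$ of $\pm T$. It satisfies (8) with $L=C\rho e^{-T^2/2}=Cc\eta$. So the pair is feasible for small $c$.

Take $f(x)=(2/T)\cos(Tx/2)\in\mathcal L$. Then
$$v_f(t)=\text{const}-2T^{-2}(e^{-T^2/4}-e^{-T^2/2})\cos Tt,$$
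and therefore
$$\int v_f\,d(G_--G_+)=2\rho T^{-2}(e^{-T^2/4}-e^{-T^2/2})\gtrsim\delta\sqrt\eta\,T^{-3}.$$

**Part 3.** Let $\mathcal V$ be the space of functions $Sh(t)/t^2$, where $h$ is a Schwartz function with $Sh(0)=(Sh)'(0)=0$. We claim that $\mathcal V$ is dense in $C_0(\mathbb R)$.

Suppose a finite signed measure $m$ annihilates $\mathcal V$. Let $\tilde m$ be the image of $(1-y)\,dy\,m(dt)$, $y\in[0,1]$, under $(y,t)\mapsto yt$. If $k''$ is bounded and continuous and $k(0)=k'(0)=0$, Taylor's formula gives
$$\int k(t)\,t^{-2}\,m(dt)=\int k''\,d\tilde m.\tag{9}$$
So the functional $h\mapsto\int(Sh)''d\tilde m$ vanishes whenever $Sh(0)=(Sh)'(0)=0$. It must equal $z_0Sh(0)+z_1(Sh)'(0)$ for some constants $z_0,z_1$. In Fourier terms,
$$\Phi(\xi)\Big\{\xi^2\int e^{i\xi t}\tilde m(dt)+z_0+iz_1\xi\Big\}=0\qquad\text{for all }\xi.$$
The expression in braces is continuous and $\{\Phi\ne0\}$ is dense, so it vanishes everywhere. Letting $\xi\to0$ gives $z_0=z_1=0$, and then $\tilde m=0$. Applying (9) to $t^2$ times any test function gives $m=0$. The claim follows from the Hahn–Banach theorem.

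Now let $R_f(t)=((Sf(t)-Sf(0))/t)^2=(\int_0^1Sf'(yt)\,dy)^2$. These functions are bounded by $\min(1,16/t^2)$. They are equicontinuous, because $|Sf'(t)-Sf'(t')|\le\int|p(x-t)-p(x-t')|\,dx$. So they form a totally bounded subset of $C_0(\mathbb R)$.

Hence there are finitely many Schwartz functions $h_1,\dots,h_N$ such that each $R_f$ is uniformly within $\epsilon/2$ of some $Sh_l(t)/t^2$. With the first such $l$, put $H_f=(f-Sf(0))^2-h_l$. By (7), this is a corrector of order 2 with constants $(0,\epsilon/2,M_\epsilon)$. Apply (6).

**Part 4.** The upper bound was noted after (7). For the lower bound, let $O=\{\Phi\ne0\}$, which contains an interval $I$ around zero. If $O+O\subset\overline O$, then $\overline O+I\subset\overline O$ and so $\overline O=\mathbb R$, contrary to the hypothesis. Hence there are $\xi_1,\xi_2\in O$ with $\xi_1+\xi_2\notin\overline O$.

For large $R$, the complex measure $m=e^{-i(\xi_1+\xi_2)t}\kappa_R(t)\,dt$ satisfies $m*\hat F=0$. In particular it has total mass zero. The symmetric bilinear form $(f_1,f_2)\mapsto\int Sf_1\,Sf_2\,dm$ takes the value $\Phi(\xi_1)\Phi(\xi_2)\ne0$ at $(e^{i\xi_1x},e^{i\xi_2x})$. By polarization and scaling, some real trigonometric polynomial $f\in\mathcal L$ has $\int(Sf)^2dm\ne0$.

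Replace $m$ by its real or imaginary part, with a suitable sign, so that $\int v_f\,dm=-\int(Sf)^2dm>0$. Complete $c\delta^2m_+$ and $c\delta^2m_-$ to probability laws by adding mass at zero. For small $c$ they lie in $\mathcal G_\delta$, and they have the same convolution with $\hat F$. Thus $\omega\gtrsim\delta^2$. ∎

### A.7 Proofs of Corollaries 3.7 and 3.8

**Corollary 3.7.** Let $\mathcal F$ be the given class, which is translation invariant. Using the extra sample, choose the set $E_{\hat k}$ on which the residuals have the smallest sample variance. Let $\tilde F$ be their empirical law on that set. From a countable $d_{\rm BL}$-dense subset of $\mathcal F$, choose the first $\hat F$ whose distance to $\tilde F$ is within $n^{-1/2}$ of the infimum. Use the corrector of Proposition 3.5 for $\hat F$.

If some set contains fewer than $\max(2,n/(2K))$ points, use any fixed $\hat F\in\mathcal F$ instead. This event has probability at most $Ce^{-cn}$ and the estimator is bounded, so we may ignore it.

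Let $m_k$ and $s_k^2$ be the mean and variance of $\Delta(W)$ given $W\in E_k$. Let $L_k$ be the conditional law of $r$, and let $F_k=F*[m_k]\in\mathcal F$.

For $h\in\mathcal L$, the function $t\mapsto\int h(t+x)F(dx)$ has second derivative bounded by $C$. In $\mathcal C(q,K)$ this follows from $\int|p'|\le K$. In $\mathcal O(\beta,K)$ it follows from the dyadic bounds in A.5, since $\sum_l2^{2l}2^{-l(1+\beta)}<\infty$ for $\beta>1$. A Taylor expansion around $m_k$ gives
$$d_{\rm BL}(L_k,F_k)\le Cs_k^2 .$$

The law $L_k$ has variance $\operatorname{Var}\varepsilon+s_k^2$ and fourth moment at most $K^2$. Each sample variance therefore has mean absolute error at most $Cn^{-1/2}$, and
$$\mathbb Es_{\hat k}^2\le\min_ks_k^2+Cn^{-1/2}.$$
The empirical law of $N$ draws from $L_k$ has expected Wasserstein-1 distance to $L_k$ at most $N^{-1/2}\int\sqrt{L_k(x)(1-L_k(x))}\,dx\le CN^{-1/2}$, where $L_k(x)$ denotes the distribution function. This distance dominates $d_{\rm BL}$. Summing these bounds over $k$, we obtain
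$$\mathbb E\,d_{\rm BL}(\hat F,F_{\hat k})\le2\,\mathbb E\,d_{\rm BL}(\tilde F,F_{\hat k})+n^{-1/2}\le C\big(\min_ks_k^2+n^{-1/2}\big).$$

Condition on the extra sample, and apply Proposition 3.3 to the representation $U=(\nu(W)-m_{\hat k})+(\varepsilon+m_{\hat k})$. Its innovation law is $F_{\hat k}$, and $\|\Delta-m_{\hat k}\|_q\le(1+K)\|\Delta\|_q$ for every $q\ge2$. Taking expectations completes the proof. ∎

**Corollary 3.8.** By A.3, the bias is $o(n^{-1/2})$. With $\tilde T_i$ as defined there,
$$\hat\Psi-\frac1n\sum_i\tilde T_i=-\frac2{n(n-1)}\sum_{i\ne l}\Gamma(Z_i,Z_l),\qquad\Gamma(z,z')=(f_w(r')-\bar g(w))(\hat\varphi(z)-\hat\tau(x)).$$
The kernel $\Gamma$ is bounded, and $\mathbb E[\Gamma(Z,Z')\mid Z]=0$. With $e$ and $\rho$ as in A.3, $|\mathbb E[\Gamma(Z,Z')\mid Z']|\le4\|e+\rho\|_1=o(1)$. By the Hoeffding decomposition, the displayed difference has mean zero and variance $o(1/n)$.

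The $\tilde T_i$ are i.i.d. and bounded, and $\mathbb E(T_i-\tilde T_i)^2\le C/n$. Their variance is therefore bounded away from zero, and $\hat s^2-\operatorname{Var}(\tilde T_1)\to0$ in probability. Lyapunov's central limit theorem and Slutsky's lemma give the result. ∎
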